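# Sharp Excitation Lower Bounds in Active Linear System Identification

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much excitation an adaptive algorithm needs to identify an $n$-dimensional linear system with Gaussian noise, to accuracy $\varepsilon$ and with confidence $1-\delta>1/2$, uniformly near a given matrix. Suppose that the inputs are centered and power-constrained throughout this neighborhood, with input-to-noise ratio $\kappa-1$. We prove that the smallest eigenvalue of the expected state Gramian is then at least of order $\varepsilon^{-2}\big(\log(1/\delta)+\sqrt{n\log(1/\delta)}+n/\kappa\big)$, for every system matrix and every accuracy. For all $n\ge2$, $\kappa$ and $\delta$, we construct a system on which a sequential algorithm attains this order for small $\varepsilon$. Hence the factor $\kappa$ in the Gramian bound of Ito and Proutiere cannot be removed. In contrast, we remove both this factor and the restriction to small $\varepsilon$ from their sample complexity bound. We also extend that bound, through Lyapunov certificates, to unstable systems and non-centered inputs.

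## I. Introduction

Experiment design asks how a dynamical system should be driven so that its parameters can be learned quickly. The basic model is the linear system
$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad x_0=0, \tag{1}$$
where $A\in\mathbb R^{n\times n}$ is to be estimated, $B$ is known, $u_t$ is chosen by the learner, and the $w_t\sim\mathcal N(0,I)$ are independent. The goal is an estimate with spectral-norm error at most $\varepsilon$, with probability at least $1-\delta$.

The classical theory of input design is asymptotic [2]. Finite-time lower bounds were obtained for uncontrolled systems in [3]–[5] and for active excitation in [6]. Ito and Proutiere [1] recently added the state dimension to the active bounds, for centered inputs of power at most $\bar u$.

Write $\ell:=\log(1/\delta)$ and $\kappa:=1+\|B\|^2\bar u$. Let $\tau$ be the sample complexity of an algorithm and $G_\tau$ the expected state Gramian that it produces. Let $J^*$ be the largest minimum eigenvalue of the stationary state covariance that centered inputs can achieve. Theorem 5 and Corollary 7 of [1] give
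$$\lambda_{\min}(G_\tau)\ge\frac{c\,(n+\ell)}{\kappa\,\varepsilon^2},\qquad \tau\ge\frac{c\,(n+\ell)}{\kappa\,\varepsilon^2J^*}. \tag{2}$$
Both require a stable $A$ and $\varepsilon<\|\Gamma_\infty(A)\|^{-3}/(12\sqrt2)$, where $\Gamma_\infty(A)$ is the reachability Gramian of the noise. The factor $\kappa$ is large when the input dominates the noise, and it is absent from the leading term of the upper bound in [1].

In this work, we ask how far (2) can be improved. The two inequalities turn out to behave differently. Our contributions, for $\delta<1/2$, are as follows.

1. *The optimal form of the Gramian bound.* Under the input assumptions of [1], we prove
$$\varepsilon^2\lambda_{\min}(G_\tau)\ge c\big(\ell+\sqrt{n\ell}+n/\kappa\big)$$
for every $A$ and every $\varepsilon$ (Theorem 5). For each $n\ge2$, $\kappa$ and $\delta$, this order is attained on an explicit stable system for small $\varepsilon$ (Theorem 9). Open-loop inputs always need order $n+\ell$. Thus, at fixed confidence, adaptivity can reduce the required excitation by a factor $\min\{\kappa,\sqrt n\}$.

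2. *A sample complexity bound without $\kappa$, at every accuracy.* Under the same input assumptions, $\tau\ge c(n+\ell)/(\varepsilon^2J^*)$ for every stable $A$ and every $\varepsilon$ (Corollary 8). This holds even when perturbations of size $\varepsilon$ destabilize $A$. It follows from Theorem 7, which also covers unstable matrices and arbitrary causal power-constrained inputs.

3. *The role of the power constraint.* In [1], the constraint is imposed on a whole neighborhood of $A$. If it is imposed at $A$ only, the factor $n+\ell$ in Corollary 8 must be replaced by $\ell+\sqrt{n\ell}$. This order is again attained on an explicit system for small $\varepsilon$ (Theorem 9).

*Related work:* For uncontrolled systems, the order $\ell$ is known for all matrices [4]. The order $n+\ell$ is known for scaled orthogonal matrices [3] and for stable matrices with small $\varepsilon$ [5]. The case $B=0$ of Theorem 5 gives $n+\ell$ without these restrictions. The active lower bound of [6] has no dimension term. The bounds of [7], [8] and [9] concern, respectively, smooth task losses, finite model sets, and mean square error without inputs.

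We use the change-of-measure approach and the rank-one alternatives of [4], [5], as well as the comparison (3) from [1]. The gap between $\sqrt n$ for testing and $n$ for estimation, and the random-sign prior behind it, are classical for Gaussian means [10], [11]. Our algorithm is a sequential relative of Hodges' estimator [12, Ch. 8], and our certificates are storage functions in the sense of [13].

*Notation:* We write $\|\cdot\|$ for the Euclidean and spectral norms and $\|\cdot\|_{\rm F}$ for the Frobenius norm, and we set $\|x\|_W^2:=x^\top Wx$. The closed spectral-norm ball is $\mathcal B(A,r)$, and $P_V$ is the orthogonal projection onto $V$. The KL divergence is $D_{\rm KL}$, and ${\rm kl}(p,q)$ is its Bernoulli version. The letters $c,C$ denote positive universal constants, which we do not optimize.

## II. Lower Bounds under Active Excitation

We first fix the class of algorithms. We then bound the excitation that they must generate and the number of samples that they need.

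### A. Problem Setting

Let $\mathcal F_t$ be generated by $x_0,\dots,x_t,u_0,\dots,u_{t-1}$. An algorithm specifies the conditional law of $u_t$ given $\mathcal F_t$ and an $\mathcal F_t$-measurable estimate $\widehat A_t$. We write $\mathbb P_{A'}$ and $\mathbb E_{A'}$ when the true matrix is $A'$.

**Definition 1** (Locally stable algorithm [1], [5]). An algorithm is $(\varepsilon,\delta)$-locally stable in $A$ if, for some deterministic $\tau<\infty$,
$$\mathbb P_{A'}\big(\|\widehat A_t-A'\|\le\varepsilon\big)\ge1-\delta\qquad\text{for all } t\ge\tau,\ A'\in\mathcal B(A,6\sqrt2\,\varepsilon).$$
The least such $\tau$ is the sample complexity $\tau_A$. ◇

The algorithm may depend on the center $A$. Throughout, $\delta\in(0,1/2)$ and the inputs are square integrable under $A$. We use the following two conditions from [1].

**Assumption 2** (Centered excitation under $A'$). For all $t$, $\mathbb E_{A'}[u_t\mid\mathcal F_t]=0$. ◇

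**Assumption 3** (Power constraint under $A'$). For all $t$, $\mathbb E_{A'}\|u_t\|^2\le\bar u$. ◇

An assumption holds *uniformly* if it holds under every $A'\in\mathcal B(A,6\sqrt2\,\varepsilon)$. The inputs are *open-loop* if the whole input sequence is drawn in advance, independently of the noise.

Let $\Gamma_t(A):=\sum_{j=0}^{t-1}A^j(A^j)^\top$, and define
$$G_T(A'):=\sum_{t=1}^{T-1}\mathbb E_{A'}[x_tx_t^\top],\qquad H_T(A'):=\sum_{t=1}^{T-1}\Gamma_t(A').$$
Under Assumptions 2 and 3, the matrices $\Sigma_t:=\mathbb E_{A'}[x_tx_t^\top]$ obey $\Sigma_{t+1}=A'\Sigma_tA'^\top+Q_t$ with $I\preceq Q_t\preceq\kappa I$. Hence
$$H_T(A')\preceq G_T(A')\preceq\kappa H_T(A'). \tag{3}$$
For stable $A$, the value of the optimal centered design is
$$J^*(A):=\max_{U\succeq0,\ {\rm tr}\,U\le\bar u}\lambda_{\min}\Big(\sum_{j\ge0}A^j(I+BUB^\top)(A^j)^\top\Big). \tag{4}$$

### B. Excitation Lower Bounds

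The first bound needs neither assumption. Its proof is in Appendix I.

**Proposition 4** (Lower bound for any input). For every $A$, $B$ and $\varepsilon>0$, every $(\varepsilon,\delta)$-locally stable algorithm in $A$ satisfies
$$\lambda_{\min}\big(G_{\tau_A}(A)\big)\ge\frac{c}{\varepsilon^2}\big(\ell+\sqrt{n\ell}\big). \tag{5}$$
◇

A term linear in $n$ requires comparing the Gramians of $A$ and of nearby matrices. In [1], this comparison is the source of the restrictions on $A$ and $\varepsilon$. We compare them along a single direction only, and we discard the half of the perturbation directions that feed back most strongly into it. The proof is in Appendix II.

**Theorem 5** (Lower bound for any $A$ and $\varepsilon$). Let $A$, $B$ and $\varepsilon>0$ be arbitrary, and consider an $(\varepsilon,\delta)$-locally stable algorithm in $A$.

(a) If Assumptions 2 and 3 hold uniformly, then
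$$\lambda_{\min}\big(G_{\tau_A}(A)\big)\ge\frac{c}{\varepsilon^2}\Big(\ell+\sqrt{n\ell}+\frac n\kappa\Big). \tag{6}$$

(b) If the inputs are open-loop, then $\lambda_{\min}(G_{\tau_A}(A))\ge c(n+\ell)/\varepsilon^2$. ◇

### C. Sample Complexity Lower Bounds

In [1], the second inequality of (2) is deduced from the first. Section III shows that (6) is tight, so this route cannot remove $\kappa$. We work instead with the dual of the design problem.

**Definition 6** (Certificate). Let $\gamma\ge1$, $\mu\ge0$ and $W,M\succeq0$ with ${\rm tr}\,M=1$. The triple $(W,M,\mu)$ is a *centered $\gamma$-certificate* for $A$ if
$$A^\top WA+M\preceq\gamma W,\qquad B^\top WB\preceq\mu I.$$
It is a *general $\gamma$-certificate* for $A$ if
$$\|Ax+Bu\|_W^2+\|x\|_M^2\le\gamma\|x\|_W^2+\mu\|u\|^2\qquad\text{for all }x,u.$$
In both cases, its *value* is ${\rm tr}\,W+\mu\bar u$. ◇

Every general certificate is also a centered one, and every matrix has certificates for large enough $\gamma$. For fixed $\gamma$, minimizing the value is a semidefinite program. The following result is proved in Appendix III.

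**Theorem 7** (Sample complexity for any $A$ and $\varepsilon$). Let $A$, $B$ and $\varepsilon>0$ be arbitrary, and consider an $(\varepsilon,\delta)$-locally stable algorithm in $A$ that satisfies Assumption 3 uniformly. If some $\bar A\in\mathcal B(A,2\varepsilon)$ has a general $\gamma$-certificate of value $J$, then
$$\sum_{t=0}^{\tau_A-1}\gamma^t\ \ge\ \frac{c\,(n+\ell)}{\varepsilon^2J}. \tag{7}$$
If Assumption 2 also holds uniformly, a centered certificate suffices. ◇

An adaptive algorithm could locate a single perturbed column of $A$ and direct all of its power there. The proof therefore perturbs many columns at once. Such a perturbation may destabilize the system, so we add a fixed damping term of norm at most $4\varepsilon$. This term keeps one storage function valid for the entire family of alternatives.

For stable $A$, put $W_M:=\sum_{j\ge0}(A^j)^\top MA^j$. The minimax theorem applied to (4) gives
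$$J^*(A)=\min_{M\succeq0,\ {\rm tr}\,M=1}\big({\rm tr}\,W_M+\bar u\,\|B^\top W_MB\|\big).$$
Since $A^\top W_MA+M=W_M$, there is a centered $1$-certificate of value $J^*(A)$. This yields the next result.

**Corollary 8.** Let $\varepsilon>0$ be arbitrary, and consider an $(\varepsilon,\delta)$-locally stable algorithm in $A$ that satisfies Assumptions 2 and 3 uniformly. Then, for every stable $\bar A\in\mathcal B(A,2\varepsilon)$,
$$\tau_A\ge\frac{c\,(n+\ell)}{\varepsilon^2J^*(\bar A)}. \tag{8}$$
◇

For stable $A$, one may take $\bar A=A$. For small $\varepsilon$, the bound then agrees up to a universal constant with the leading term of the upper bound [1, Thm. 9], whose algorithm uses one state reset. The corollary also applies when $A$ has spectral radius one, since such a matrix is a limit of stable ones.

## III. Analysis of a Sequential Switch-off Algorithm

We now show that (5) and (6) cannot be improved in general. Confirming that a column of $A$ has its nominal value takes less excitation than estimating that column. An algorithm can therefore test first, and stop exciting as soon as the test accepts.

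Fix $n\ge2$ and $\delta$, and set
$$h_j:=2^j\cdot4096\,(\ell+\sqrt{n\ell}),\qquad j_*:=\min\{j\ge0:\ h_j\ge4096\,(n+\ell)\}.$$
Then $h_{j_*}\le8192(n+\ell)$. Given levels $1\le\kappa_0\le\dots\le\kappa_{j_*}$, consider the single-input system
$$A={\rm diag}(aI_{n-1},\,0),\qquad a=\sqrt{1-1/\kappa_{j_*}},\qquad B=e_n. \tag{9}$$
Write $x_t=(\xi_t,y_t)\in\mathbb R^{n-1}\times\mathbb R$, and let $d_t:=x_{t+1}-Ax_t-Bu_t$ be the nominal residual. Put $N_j:=\lceil h_j/(\kappa_j\varepsilon^2)\rceil$ and $T:=\sum_{j\le j_*}N_j$. Split $\{0,\dots,T-1\}$ into consecutive stages $\mathcal T_0,\dots,\mathcal T_{j_*}$ of lengths $N_0,\dots,N_{j_*}$.

**Algorithm 1** (Switch-off identification). The input is initially on.

1. For $j=0,\dots,j_*$, run stage $j$ as follows.
   - If the input is off, apply $u_t=0$ for $t\in\mathcal T_j$.
   - If it is on, apply independent $u_t\sim\mathcal N(0,\kappa_j-1)$ for $t\in\mathcal T_j$, and compute $Y_j:=(\varepsilon\kappa_jN_j)^{-1}\sum_{t\in\mathcal T_j}d_ty_t$. If $j<j_*$ and $\|Y_j\|^2\le n/h_j+1/8$, then *test $j$ accepts* and the input is switched off permanently.
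2. Set $\hat b:=0$ if some test accepted, and $\hat b:=Y_{j_*}$ otherwise.
3. Compute $Z:=(\varepsilon\kappa_{j_*}N_{j_*})^{-1}\sum_{t\in\mathcal T_{j_*}}d_t\xi_t^\top$.
4. For all $t\ge T$, apply $u_t=0$ and return $\widehat A_t:=A+\varepsilon[Z,\ \hat b]$. Before time $T$, return $A$. ◇

**Theorem 9** (Matching upper bounds). Let $n\ge2$ and $\delta\in(0,1/2)$. In each of the following two cases, for all sufficiently small $\varepsilon$, Algorithm 1 is $(\varepsilon,\delta)$-locally stable in the matrix $A$ of (9) and satisfies Assumption 2 uniformly.

(a) Let $\kappa\ge1$, $\bar u=\kappa-1$ and $\kappa_j\equiv\kappa$. Then Assumption 3 holds uniformly, and
$$\lambda_{\min}\big(G_{\tau_A}(A)\big)\le\frac C{\varepsilon^2}\Big(\ell+\sqrt{n\ell}+\frac n\kappa\Big),\qquad \tau_A\le\frac{C\,(n+\ell)}{\varepsilon^2J^*(A)}.$$

(b) Let $\bar u=1$ and $\kappa_j=4^j$. Then Assumption 3 holds under $A$, and
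$$\tau_A\le\frac{C\,(\ell+\sqrt{n\ell})}{\varepsilon^2J^*(A)}.$$

The threshold on $\varepsilon$ may depend on $n$, $\delta$ and $\kappa$, but $C$ does not. ◇

In case (a), one algorithm attains both (6) and (8). For fixed $\delta$ and $n\ge\kappa^2$, its excitation is $O(n/(\kappa\varepsilon^2))$. Thus the factor $\kappa$ in the first inequality of (2) cannot be replaced by any $o(\kappa)$.

Case (b) shows that the sample complexity bounds in (2) and (8) fail if the power constraint is not uniform. Its rate is optimal. Indeed, Assumptions 2 and 3 under $A$ alone give $\lambda_{\min}(G_T(A))\le2TJ^*(A)$ by (14) below, and Proposition 4 then supplies the matching lower bound.

The policies in [1] have conditional densities. When $\bar u>0$, this can be arranged by replacing each zero input with an independent $\mathcal N(0,\varepsilon^2)$ input, which changes none of the limits below.

### A. Proof Sketch of Theorem 9

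As $\varepsilon\to0$, each stage becomes one noisy observation of the rescaled perturbation.

**Proposition 10** (Gaussian limit). Fix $n$, $\delta$ and the levels $\kappa_j$. Let $\varepsilon\to0$ along a sequence, and let the true matrix be $A+\varepsilon\theta_\varepsilon$, where $\theta_\varepsilon\to[\Theta,\ b]$ and $b\in\mathbb R^n$.

(i) Under Algorithm 1, $Z$ converges in law to $\Theta+\mathcal G/\sqrt{h_{j_*}}$.

(ii) Under the variant that never switches off, each $Y_j$ converges in law to $b+g/\sqrt{h_j}$.

Here $\mathcal G\in\mathbb R^{n\times(n-1)}$ and $g\in\mathbb R^n$ have independent standard Gaussian entries. ◇

Since $\|g\|^2$ fluctuates on the scale $\sqrt n$, stage $0$ already distinguishes $b=0$ from $\|b\|\ge1/2$. Under $A$, the probability of continuing past stage $j$ decays doubly exponentially in $j$, whereas the energy budget of a stage only doubles. The expected input energy is therefore $O(h_0/\varepsilon^2)$. If no test accepts, the last stage is long enough to estimate $b$. The complete proofs are in Appendix IV.

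## IV. Example

We compare the ranges of validity on the system simulated in [1]. There, $A$ is the $4\times4$ Jordan block with eigenvalue $0.8$. After the noise is normalized, $B=10I$ and $\bar u=1$, so $\kappa=101$. Moreover,
$$\|\Gamma_\infty(A)\|\ge\sum_{k\ge3}\binom k3^2\,0.64^{\,k-3}>1.3\times10^4.$$
The bounds (2) therefore require $\varepsilon<3\times10^{-14}$.

Theorems 5 and 7 apply at every accuracy and for every block size $n$. For instance, $M=e_ne_n^\top$, $W=M/0.36$ and $\mu=100/0.36$ form a centered $1$-certificate of value $101/0.36$. The range covered includes accuracies at which the neighborhood contains explosive systems, since $A+\varepsilon e_ne_1^\top$ has the eigenvalue $0.8+\varepsilon^{1/n}$.

## V. Conclusion

We determined the best general lower bound, in terms of $n$, $\kappa$ and $\delta$, on the excitation generated by a locally stable algorithm with uniformly centered and power-constrained inputs. Adaptivity can save up to a factor $\sqrt n$ in excitation relative to the open-loop order. Under the same assumptions, it cannot improve on the sample complexity order $(n+\ell)/(\varepsilon^2J^*)$ of a stable system, at any accuracy.

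Our tightness result concerns one family of systems and small $\varepsilon$, and we do not claim that (7) is attained at every accuracy. The least excitation for each individual system, and the exact sample complexity at moderate accuracy, are not settled here.

## Appendix I. Proof of Proposition 4

In Appendices I–III, we set $T:=\tau_A$ and restrict all laws to $\mathcal F_T$. Sums over $t$ run from $1$ to $T-1$ unless stated otherwise. Local stability is used only at time $T$ and only on $\mathcal B(A,6\varepsilon)$.

Let $\lambda:=\lambda_{\min}(G_T(A))$, with unit eigenvector $z$. Put $y_t:=z^\top x_t$ and $Q:=\sum_ty_t^2$, so that $\mathbb E_AQ=\lambda$. Fix $q>12\lambda$.

For $r\in\{3\varepsilon,6\varepsilon\}$, let
$$\mathcal E_r:=\{r-\varepsilon\le\|\widehat A_T-A\|\le r+\varepsilon\}.$$
These two events are disjoint, and each implies failure under $A$. We can therefore fix $r$ with $\mathbb P_A(\mathcal E_r)\le1/4$. By Markov's inequality, $\mathcal E:=\mathcal E_r^c\cap\{Q\le q\}$ satisfies $\mathbb P_A(\mathcal E)\ge2/3$.

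Set $\beta:=r/\sqrt n$ and $A_\sigma:=A+\beta\sigma z^\top$ for $\sigma\in\{\pm1\}^n$. Since $\|A_\sigma-A\|=r$, success under $A_\sigma$ implies $\mathcal E_r$. Hence $\mathbb P_{A_\sigma}(\mathcal E)\le\delta$.

We now work under $\mathbb P_A$ and truncate the regressor:
$$\tilde y_t:=y_t\mathbf 1\Big\{\sum_{s\le t}y_s^2\le q\Big\},\qquad \tilde Q:=\sum_t\tilde y_t^2\le q,\qquad S:=\sum_t\tilde y_tw_t.$$
Define
$$L:=2^{-n}\sum_\sigma\exp\big(\beta\sigma^\top S-r^2\tilde Q/2\big)=\prod_{i=1}^n\cosh(\beta S_i)\,e^{-\beta^2\tilde Q/2}.$$
Because $\tilde y_t$ is $\mathcal F_t$-measurable, each exponential in the sum has mean one. Thus $d\tilde{\mathbb P}:=L\,d\mathbb P_A$ defines a probability measure. On $\{Q\le q\}$, the exponential indexed by $\sigma$ equals $d\mathbb P_{A_\sigma}/d\mathbb P_A$, so $\tilde{\mathbb P}(\mathcal E)\le\delta$. The data processing inequality gives
$$\mathbb E_A[-\log L]=D_{\rm KL}(\mathbb P_A\,\|\,\tilde{\mathbb P})\ge{\rm kl}(2/3,\delta)\ge\ell/13. \tag{10}$$
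The last step holds because ${\rm kl}(2/3,\delta)-\ell/13$ is decreasing on $(0,1/2]$ and positive at $\delta=1/2$.

By martingale orthogonality, $\mathbb E_AS_i^2=\mathbb E_A\tilde Q$. If $g_0\sim\mathcal N(0,1)$ is independent of the data, then $S_i+(q-\tilde Q)^{1/2}g_0$ has the moment generating function of $\mathcal N(0,q)$. Conditional Jensen's inequality thus gives $\mathbb E_AS_i^4\le3q^2$. Since $\log\cosh s\ge\max\{0,\ s^2/2-s^4/12\}$,
$$\mathbb E_A[-\log L]\le\min\Big\{\frac{r^2\lambda}2,\ \frac{r^4q^2}{4n}\Big\}.$$
Combine this with (10), let $q\downarrow12\lambda$, and use $r\le6\varepsilon$. We obtain
$$\varepsilon^2\lambda\ge\max\big\{\ell/234,\ \sqrt{n\ell}/780\big\}.\qquad∎$$

## Appendix II. Proof of Theorem 5

We begin with a Fano-type bound for one column. It holds for arbitrary adaptive inputs.

**Lemma 11.** Let $A_0$ be a matrix, $z$ a unit vector, and $V$ a subspace of dimension $m\ge6$. Let $v$ be uniform on the unit sphere of $V$, and put $A_v:=A_0+2\varepsilon vz^\top$. If $\mathbb P_{A_v}(\|\widehat A_T-A_v\|\le\varepsilon)\ge1/2$ for every such $v$, then
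$$\mathbb E_v\big[z^\top G_T(A_v)z\big]\ge\frac m{16\varepsilon^2}.$$
◇

*Proof.* Let $\mathsf P$ be the joint law of $v$ and of data generated by $A_v$. Let $\mathsf Q$ be the joint law when the data are generated by $A_0$, independently of $v$. The policy is the same in both cases, so the chain rule gives
$$D_{\rm KL}(\mathsf P\,\|\,\mathsf Q)=\tfrac12\,\mathbb E_v\mathbb E_{A_v}\sum_t\|(A_v-A_0)x_t\|^2=2\varepsilon^2\,\mathbb E_v\big[z^\top G_T(A_v)z\big].$$

Let $\hat v:=P_V(\widehat A_T-A_0)z/(2\varepsilon)$ and $\mathcal E:=\{\|\hat v-v\|\le1/2\}$. Then $\mathsf P(\mathcal E)\ge1/2$. On $\mathcal E$, the vector $\hat v$ is nonzero and makes an angle of at most $\pi/6$ with $v$. The sector of the unit ball with unit axis $e$ and half-angle $\pi/6$ lies in the ball of radius $1/\sqrt3$ centered at $e/\sqrt3$. Comparing volumes gives $\mathsf Q(\mathcal E)\le3^{-m/2}$.

Using ${\rm kl}(p,q)\ge p\log(1/q)-\log2$, we conclude that
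$$D_{\rm KL}(\mathsf P\,\|\,\mathsf Q)\ge\tfrac m4\log3-\log2\ge m/8.\qquad∎$$

The next lemma replaces the Gramian perturbation bound of [1]. It needs no stability.

**Lemma 12.** Let $z$ be a unit vector with $z^\top H_T(A)z\le n/(32\varepsilon^2)$. There is a subspace $V$ with $\dim V\ge n/2$ such that the following holds for every unit vector $v\in V$. If $x$ and $x'$ are the trajectories of $A$ and $A+2\varepsilon vz^\top$, driven by the same inputs and noise, then
$$\sum_t(z^\top x_t')^2\le4\sum_t(z^\top x_t)^2.$$
◇

*Proof.* The matrix
$$O:=\sum_{j=0}^{T-2}(T-1-j)(A^j)^\top zz^\top A^j$$
is positive semidefinite and has trace $z^\top H_T(A)z$. Let $V$ be spanned by its eigenvectors with eigenvalue at most $2\,{\rm tr}(O)/n$. Then $\dim V\ge n/2$.

Let $y,y'\in\mathbb R^{T-1}$ have entries $z^\top x_t$ and $z^\top x'_t$. Variation of constants gives $y'=y+Fy'$, where $F_{ts}=2\varepsilon z^\top A^{t-1-s}v$ for $s<t$ and $F_{ts}=0$ otherwise. Counting the entries on each diagonal,
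$$\|F\|^2\le\|F\|_{\rm F}^2\le4\varepsilon^2v^\top Ov\le8\varepsilon^2\,{\rm tr}(O)/n\le1/4.$$
Hence $\|y'\|\le2\|y\|$. ∎

*Proof of Theorem 5.* By Proposition 4, it remains to obtain the terms $n/\kappa$ and $n$. Since $\ell\ge\log2$, we may assume $n\ge12$.

(a) Let $\lambda_0:=\lambda_{\min}(H_T(A))$, with unit eigenvector $z$. By (3), it suffices to show that $\lambda_0\ge n/(128\kappa\varepsilon^2)$. This is clear if $\lambda_0>n/(32\varepsilon^2)$. Otherwise, apply Lemma 12 with zero input. For $A_v:=A+2\varepsilon vz^\top$ with a unit vector $v\in V$, it gives, together with (3),
$$z^\top G_T(A_v)z\le\kappa\,z^\top H_T(A_v)z\le4\kappa\lambda_0.$$
Lemma 11 now yields $4\kappa\lambda_0\ge n/(32\varepsilon^2)$.

(b) Let $\lambda:=\lambda_{\min}(G_T(A))$, with unit eigenvector $z$, and assume $\lambda\le n/(32\varepsilon^2)$. The inputs are independent of the noise, so $H_T(A)\preceq G_T(A)$ and Lemma 12 applies. The joint law of inputs and noise is the same under $A$ and $A_v$. Therefore $z^\top G_T(A_v)z\le4\lambda$, and Lemma 11 yields $\lambda\ge n/(128\varepsilon^2)$. ∎

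## Appendix III. Proof of Theorem 7

The first lemma handles coarse accuracies.

**Lemma 13.** Every $(\varepsilon,\delta)$-locally stable algorithm has $T\ge n+1$. ◇

*Proof.* Suppose that $T\le n$. Draw $A'=A+2\varepsilon O$, where $O$ is Haar distributed on the orthogonal group. Given the data, choose a unit vector $z$ orthogonal to $x_1,\dots,x_{T-1}$.

The likelihood depends on $O$ only through $Ox_1,\dots,Ox_{T-1}$. The posterior is therefore invariant under $O\mapsto O(I-2zz^\top)$. This map moves $A'$ by $4\varepsilon$, so the set $\{\|\widehat A_T-A'\|\le\varepsilon\}$ is disjoint from its image. Its posterior probability is thus at most $1/2$, contradicting $1-\delta>1/2$. ∎

The main step is the construction of the alternatives. For $D\in\mathbb R^{n\times n}$, define
$$q_D(x):=2\langle WAx,Dx\rangle+2\|Dx\|_W^2.$$

**Lemma 14** (Damped perturbations). Let $n\ge24$, let $A$ be arbitrary, and let $W,M\succeq0$ satisfy ${\rm tr}\,M=1$ and $\varepsilon^2{\rm tr}\,W\le1/64$. Then there exist

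- a matrix $D_0$ with $\|D_0\|\le4\varepsilon$,
- orthonormal vectors $z_1,\dots,z_k$ and weights $\alpha_i>0$ with $\sum_i\alpha_i\ge1/16$, and
- a subspace $V$ with $\dim V\ge k+n/4$,

such that, for all orthonormal $v_1,\dots,v_k\in V$, the matrix $D:=D_0+2\varepsilon\sum_iv_iz_i^\top$ satisfies
$$q_D(x)\le\|x\|_M^2-\sum_{i=1}^k\alpha_i(z_i^\top x)^2\qquad\text{for all }x. \tag{11}$$
◇

*Proof.* Put $p:=\lfloor n/8\rfloor\ge n/12$, $\eta:=4\varepsilon$ and $s_0:=1/(4n\varepsilon)$. Let $V_1$ be spanned by the eigenvectors of $W$ with eigenvalue at most $2\,{\rm tr}(W)/n$. Then $m:=\dim V_1\ge n/2$, and
$$\|e\|_W^2\le\frac{\|e\|^2}{32n\varepsilon^2}=\frac{s_0}{2\eta}\|e\|^2\qquad\text{for }e\in V_1.$$

Take a singular value decomposition
$$R:=P_{V_1}WA=\sum_{i=1}^ms_ia_ib_i^\top,\qquad s_1\ge\dots\ge s_m\ge0,$$
where $(a_i)$ is an orthonormal basis of $V_1$ and the $b_i$ are orthonormal. Set
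$$V:={\rm span}(a_{p+1},\dots,a_m),\qquad s:=\max\{s_p,s_0\}.$$
We will choose $k\le p$, so $\dim V-k\ge n/2-2p\ge n/4$. For every $D$ with range in $V_1$,
$$q_D(x)\le2\langle Rx,Dx\rangle+\frac s\eta\|Dx\|^2. \tag{12}$$

Let $D_1:=-(\eta/s)P_VR$, which has norm at most $\eta$. Let $\Delta:=2\varepsilon\sum_iv_iz_i^\top$ and $e:=(D_1+\Delta)x\in V$. Completing the square gives
$$2\langle Rx,e\rangle+\frac s\eta\|e\|^2=\frac s\eta\|\Delta x\|^2-\frac\eta s\|P_VRx\|^2\le\varepsilon s\sum_{i=1}^k(z_i^\top x)^2. \tag{13}$$
It remains to choose the $z_i$ so that the right-hand side is absorbed.

*Case 1: $s_p\le s_0$.* Here $\varepsilon s=1/(4n)$, and we take $D_0:=D_1$. Let $\nu_1\ge\dots\ge\nu_n$ be the eigenvalues of $M$, with orthonormal eigenvectors $z_i$. Let $k$ be the largest index $i\le p$ with $\nu_i>1/(4n)$. It exists because $\nu_1\ge1/n$.

Set $\alpha_i:=\nu_i-1/(4n)$. Then (11) follows from (12), (13) and $\|x\|_M^2\ge\sum_{i\le k}\nu_i(z_i^\top x)^2$. Moreover,
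$$\sum_{i\le k}\alpha_i\ge\sum_{i\le p}\Big(\nu_i-\frac1{4n}\Big)\ge\frac{3p}{4n}\ge\frac1{16}.$$

*Case 2: $s_p>s_0$.* Here $s=s_p$. We take $k:=p$, $z_i:=b_i$ and
$$D_0:=D_1-\eta\sum_{i\le p}a_ib_i^\top=-\eta\sum_{i\le m}\min\{1,s_i/s\}\,a_ib_i^\top,$$
so that $\|D_0\|=\eta$. The new term has range orthogonal to $V$. It adds to the right-hand side of (12) the quantity
$$\sum_{i\le p}(-2\eta s_i+\eta s)(z_i^\top x)^2\le-4\varepsilon s\sum_{i\le p}(z_i^\top x)^2.$$
Together with (13), this gives $q_D(x)\le-3\varepsilon s\sum_{i\le p}(z_i^\top x)^2$. Thus (11) holds with $\alpha_i:=3\varepsilon s\ge3/(4n)$, and again $\sum_i\alpha_i\ge1/16$. ∎

*Proof of Theorem 7.* We have $\mathcal B(\bar A,6\varepsilon)\subset\mathcal B(A,6\sqrt2\,\varepsilon)$, and our arguments use only matrices within $6\varepsilon$ of the center. We may therefore keep $T$ fixed and write $A$ for $\bar A$. Put $T_\gamma:=\sum_{t=0}^{T-1}\gamma^t\ge T$.

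Let $A'=A+D$ with $\|D\|\le6\varepsilon$. We claim that
$$\mathbb E_{A'}\|x_{t+1}\|_W^2\le\mathbb E_{A'}\big[\gamma\|x_t\|_W^2-\|x_t\|_M^2+q_D(x_t)\big]+2J.$$
For a centered certificate and centered inputs, the left-hand side equals
$$\mathbb E_{A'}\big[\|(A+D)x_t\|_W^2+\|Bu_t\|_W^2\big]+{\rm tr}\,W,$$
and the claim follows by expanding the square. For a general certificate, we have $B^\top WB\preceq\mu I$, so $2\langle WBu,Dx\rangle\le\mu\|u\|^2+\|Dx\|_W^2$. Hence
$$\|Ax+Bu+Dx\|_W^2\le\|Ax+Bu\|_W^2+q_D(x)+\mu\|u\|^2,$$
and the claim follows from Definition 6 and Assumption 3.

Suppose now that $q_D(x)\le\|x\|_M^2-\|x\|_{M'}^2$ for some $M'\succeq0$ and all $x$. Multiply the claim by $\gamma^{T-1-t}$ and sum over $t=0,\dots,T-1$. The terms in $W$ telescope. Since $x_0=0$ and $\gamma\ge1$, we obtain
$${\rm tr}\big(M'G_T(A')\big)\le2JT_\gamma. \tag{14}$$

Taking $D=0$ and $M'=M$ gives $\lambda_{\min}(G_T(A))\le2JT_\gamma$. Proposition 4 then yields $JT_\gamma\ge c\ell/\varepsilon^2$. This settles the case $n<24$, and it remains to show $JT_\gamma\ge cn/\varepsilon^2$ for $n\ge24$.

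If $\varepsilon^2{\rm tr}\,W>1/64$, Lemma 13 gives $JT_\gamma\ge T\,{\rm tr}\,W\ge n/(64\varepsilon^2)$.

Otherwise, apply Lemma 14 and draw $(v_1,\dots,v_k)$ uniformly among the orthonormal $k$-frames of $V$. Every resulting $A'=A+D$ lies in $\mathcal B(A,6\varepsilon)$ and satisfies (14) with $M'=\sum_i\alpha_iz_iz_i^\top$. Given $(v_j)_{j\ne i}$, the vector $v_i$ is uniform on the unit sphere of a subspace of dimension at least $n/4\ge6$. Applying Lemma 11 conditionally and then averaging over the frame,
$$\mathbb E\big[z_i^\top G_T(A')z_i\big]\ge\frac n{64\varepsilon^2}\qquad\text{for every }i.$$
Summing with the weights $\alpha_i$ gives $2JT_\gamma\ge n/(1024\varepsilon^2)$. ∎

## Appendix IV. Proof of Proposition 10 and Theorem 9

*Proof of Proposition 10.* In this proof, implied constants may depend on $n$, $\delta$, the $\kappa_j$ and $\sup\|\theta_\varepsilon\|$. Both policies satisfy $\mathbb E[u_t\mid\mathcal F_t]=0$ and $\mathbb E[u_t^2\mid\mathcal F_t]\le\kappa_{j_*}$. For small $\varepsilon$, the true matrix has norm at most $(1+a)/2<1$. Hence $\sup_t\mathbb E\|x_t\|^2=O(1)$.

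Let $x_t^\circ=(\xi_t^\circ,y_t^\circ)$ be the trajectory of $A$ driven by the same inputs and noise. Since
$$x_{t+1}-x^\circ_{t+1}=A(x_t-x_t^\circ)+\varepsilon\theta_\varepsilon x_t,$$
we have $\sup_t\mathbb E\|x_t-x_t^\circ\|^2=O(\varepsilon^2)$. Also, $d_t=\varepsilon\theta_\varepsilon x_t+w_t$ and $\varepsilon^2\kappa_jN_j\to h_j$. It follows that, in $L^1$,
$$\frac1{\varepsilon N_j}\sum_{t\in\mathcal T_j}d_tx_t^\top=\frac{\theta_\varepsilon}{N_j}\sum_{t\in\mathcal T_j}x_t^\circ x_t^{\circ\top}+\frac1{\varepsilon N_j}\sum_{t\in\mathcal T_j}w_tx_t^{\circ\top}+O(\varepsilon). \tag{15}$$
Here we used the Cauchy–Schwarz inequality for the first sum and martingale orthogonality for the second.

The averages over $\mathcal T_j$ in the first sum converge in probability as follows.

- The process $\xi^\circ$ is a Gaussian autoregression that does not depend on the input. The average of $\xi_t^\circ\xi_t^{\circ\top}$ tends to $(1-a^2)^{-1}I=\kappa_{j_*}I$.
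- We have $y_t^\circ=u_{t-1}+e_n^\top w_{t-1}$. Hence the $\xi_t^\circ y_t^\circ$ are martingale differences with bounded second moments, and their average tends to zero.
- If the input is never switched off, the $y_t^\circ$ in stage $j$, apart from the first, are independent $\mathcal N(0,\kappa_j)$ variables. Their mean square tends to $\kappa_j$.

For the second sum, we use the martingale central limit theorem [14, Cor. 3.1] in the following form. If the conditional covariances of a martingale difference array have sums converging in probability to a constant matrix, and the sums of its fourth moments tend to zero, then its row sums are asymptotically normal with that covariance.

The differences $w_t\xi_t^{\circ\top}$ have bounded fourth moments, and so do the differences $w_ty_t^\circ$ when the input stays on. Their conditional covariances are given by the averages above. After the normalizations in Algorithm 1, the limiting covariances are $I/h_{j_*}$ and $I/h_j$, respectively. Substitution into (15) proves (i) and (ii). ∎

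*Proof of Theorem 9.* The inputs are centered by construction. We use the standard bounds [15, Chs. 2 and 6]
$$\mathbb P\big(\|\mathcal G\|\ge2\sqrt n+s\big)\le e^{-s^2/2},\qquad\mathbb P\big(\big|\|g\|^2-n\big|\ge s\big)\le2e^{-\min\{s^2/n,\ s\}/8}. \tag{16}$$
The first also holds with $g$ in place of $\mathcal G$. Put $\delta_j:=\delta^{8\cdot2^j}$.

*Step 1: the tests in the Gaussian limit.* For $Y=b+g/\sqrt{h_j}$,
$$\|Y\|^2-\frac n{h_j}=\|b\|^2+\frac{2\langle b,g\rangle}{\sqrt{h_j}}+\frac{\|g\|^2-n}{h_j}.$$
By (16) and the choice of $h_j$, the last term has modulus less than $1/16$, except with probability at most $2\delta_j$. Thus, if $b=0$, test $j$ rejects with probability at most $2\delta_j$.

If $\|b\|\ge1/2$, the middle term exceeds $-\|b\|^2/4$, except with probability at most $e^{-h_j/512}\le\delta_j$. Outside both exceptional events, the sum exceeds $3/16-1/16=1/8$. In this case, test $j$ accepts with probability at most $3\delta_j$.

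*Step 2: local stability.* Suppose that there are $\varepsilon\to0$ and $\theta_\varepsilon=[\Theta_\varepsilon,b_\varepsilon]$ with $\|\theta_\varepsilon\|\le6\sqrt2$ for which $\widehat A_T$ fails with probability greater than $\delta$. Pass to a subsequence on which $\theta_\varepsilon$ converges.

Couple Algorithm 1 with the variant that never switches off, using the same noise and input draws. They agree until the first acceptance. Since the error divided by $\varepsilon$ is at most $\|Z-\Theta_\varepsilon\|+\|\hat b-b_\varepsilon\|$, failure implies one of the following events:

1. $\|Z-\Theta_\varepsilon\|>1/2$;
2. $\|Y_{j_*}-b_\varepsilon\|>1/2$ in the variant;
3. $\|b_\varepsilon\|>1/2$, and some test accepts in the variant.

We have $\sqrt{h_{j_*}}/2\ge2\sqrt n+\sqrt{8\ell}$. By Proposition 10 and (16), each of the first two events has limiting probability at most $\delta^4\le\delta/8$. By Step 1, the third has limiting probability at most $3\sum_j\delta_j\le6\delta^8\le\delta/8$. The total is less than $\delta$, a contradiction.

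Hence, for small $\varepsilon$, the algorithm is locally stable and $\tau_A\le T$.

*Step 3: time and excitation.* Take $\varepsilon$ so small that $N_j\le2h_j/(\kappa_j\varepsilon^2)$ for all $j$. By Proposition 10 and Step 1, we may also assume that, under $A$, the input is on in stage $j+1$ with probability at most $3\delta_j$.

In case (a), $\mathbb E[u_t^2\mid\mathcal F_t]\le\kappa-1$ under every matrix, and (4) gives $J^*(A)=\kappa$. Furthermore,
$$T\le\frac{4h_{j_*}}{\kappa\varepsilon^2}\le\frac{C(n+\ell)}{\kappa\varepsilon^2},\qquad\sum_{t<T}\mathbb E_Au_t^2\le\frac{2h_0}{\varepsilon^2}\Big(1+\sum_{j\ge0}3\cdot2^{j+1}\delta_j\Big)\le\frac{4h_0}{\varepsilon^2}.$$
Under $A$, we have $\mathbb E_Ay_{t+1}^2=1+\mathbb E_Au_t^2$. Therefore
$$\lambda_{\min}\big(G_{\tau_A}(A)\big)\le e_n^\top G_T(A)e_n\le T+\frac{4h_0}{\varepsilon^2},$$
which proves (a).

In case (b), the input vanishes in stage $0$. In stage $j+1$, it satisfies $\mathbb E_Au_t^2\le3\cdot4^{j+1}\delta_j\le1$. Thus Assumption 3 holds under $A$. Finally, $J^*(A)\le2$ and
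$$T\le\frac2{\varepsilon^2}\sum_{j\ge0}\frac{h_j}{4^j}=\frac{4h_0}{\varepsilon^2},$$
which proves (b). ∎
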